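# A Short Proof of the Convergence Bound for Federated MARL with Learnable Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 2 of the FMRL-LA paper (Zhang et al., 2024) bounds the average squared gradient norm of weighted local SGD on non-*i.i.d.* clients. As printed, it is false: its proof loses a factor $\tau$, the maximal number of local updates, in front of the noise variance $\sigma^2$. We prove the theorem with $\sigma^2$ replaced by $\tau\sigma^2$. The step-size condition and the other constants are unchanged, and one term of the bound can be deleted. The proof needs one lemma and one expansion of the smoothness inequality. A counterexample shows that a correction of order $\tau$ is unavoidable.

## 1 FEDERATED MARL

Convergence analyses of federated multi-agent reinforcement learning (Xu et al., 2021; Zhang et al., 2024) treat policy training as local SGD on a non-convex objective. They inherit from federated optimization (Wang et al., 2020) a chain of estimates that are substituted into one another, and our aim is to shorten this chain. This section fixes the setting. We work from the appendix of the FMRL-LA paper and refer to its equations as (Z17), (Z24), and so on.

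There are $n$ agents with objectives $F_i:\mathbb R^d\to\mathbb R$, and $F=\frac1n\sum_iF_i$. Training starts from a fixed $\bar\theta^1$. In round $k$, agent $i$ makes $\tau_i^k\in\{1,\dots,\tau\}$ updates with stochastic gradients $g_i$:

$$\theta_i^{k,0}=\bar\theta^k,\qquad \theta_i^{k,j+1}=\theta_i^{k,j}-\eta\, g_i(\theta_i^{k,j}),\qquad 0\le j<\tau_i^k. \tag{1}$$

Let $X_i^k=\sum_{j<\tau_i^k}g_i(\theta_i^{k,j})$ and $Y_i^k=\sum_{j<\tau_i^k}\nabla F_i(\theta_i^{k,j})$. The server sets

$$\bar\theta^{k+1}=\bar\theta^k-\eta\sum_{i=1}^n w_i^kX_i^k,\qquad w_i^k\in[0,1],\qquad M^k:=\sum_{i=1}^n w_i^k. \tag{2}$$

The weights need not sum to one. The original proof treats $w_i^k$ and $\tau_i^k$ as constants within a round, and we allow them to be any functions of the earlier rounds. Convergence is measured by

$$\mathcal G_K=\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(\bar\theta^k)\|^2 .$$

We state the assumptions in the form in which that appendix uses them, and keep its numbering. Its Assumption 2 concerns only the *i.i.d.* case.

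**Assumption 1 (smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3 (noise).** Given the earlier rounds and the agent's earlier steps, the noise $\xi_i^{k,j}=g_i(\theta_i^{k,j})-\nabla F_i(\theta_i^{k,j})$ has mean zero and second moment at most $\mu\|\nabla F_i(\theta_i^{k,j})\|^2+\sigma^2$. Given the earlier rounds, the noises of different agents are uncorrelated.

**Assumption 4 (dissimilarity).** There are $\beta\ge1$ and $\kappa\ge0$ such that

$$\sum_{i=1}^n p_i\|\nabla F_i(\bar\theta^k)\|^2\le\beta^2\|\nabla F(\bar\theta^k)\|^2+\kappa^2$$

both for $p_i=1/n$ and for $p_i=(w_i^k)^2$.

These are the two instances used to pass from (Z35) to (Z36). The normalization $\beta\ge1$ is the usual one (Wang et al., 2020).

Finally, put

$$a=L\eta,\qquad y=\mu L\eta\tau,\qquad B=2a^2\tau(2\mu+1+\tau),\qquad S=\beta^2(y+2B).$$

The step-size condition imposed just before (Z37) is

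$$2S\le 1-B. \tag{3}$$

## 2 PROOF PRELIMINARIES

This section sets up the notation for one round and proves the only lemma we need.

Write $s=\tau\sigma^2$ and $y'=(1+a)y$. Condition (3) gives $2y+5B\le1$. Since $B\ge4a^2$ and $B\ge4ay$, it follows that

$$B\le\tfrac15,\qquad a\le\tfrac14,\qquad y'\le y+\tfrac B4\le\tfrac12. \tag{4}$$

Fix a round $k$, drop its index where convenient, and let $\mathbb E_k$ denote expectation given the earlier rounds. All second moments below are finite, by Assumptions 1 and 3 and induction on the steps.

Split each stochastic gradient into the gradient at the start of the round, a drift, and the noise:

$$g_i(\theta_i^j)=G_i+d_i^j+\xi_i^j,\qquad G_i=\nabla F_i(\bar\theta^k),\qquad d_i^j=\nabla F_i(\theta_i^j)-G_i .$$

Define

$$N_i^j=\sum_{l<j}\xi_i^l,\qquad \delta_i=\frac1{\tau_i}\sum_{j<\tau_i}\mathbb E_k\|d_i^j\|^2 .$$

The accumulated noise is in general correlated with $Y_i$. However, it has mean zero, so it is orthogonal in mean square to every vector known at the start of the round. We use this fact once for the agent and once for the server.

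**Lemma 1.** Under Assumptions 1 and 3 and condition (3), for $0\le j\le\tau_i$,

$$\mathbb E_k\|N_i^j\|^2\le\mu\tau_i\left(\tfrac43\|G_i\|^2+4\delta_i\right)+j\sigma^2, \tag{5}$$

and

$$(1-B)\,\delta_i\le\tfrac B2\|G_i\|^2+\tfrac34a^2s. \tag{6}$$

*Proof.* We use $\|u+v\|^2\le\frac43\|u\|^2+4\|v\|^2$ twice. The $\xi_i^l$ are martingale differences, so

$$\mathbb E_k\|N_i^j\|^2=\sum_{l<j}\mathbb E_k\|\xi_i^l\|^2\le\mu\sum_{l<\tau_i}\mathbb E_k\|G_i+d_i^l\|^2+j\sigma^2,$$

which gives (5).

By smoothness and (1), $\|d_i^j\|\le a\,\|(jG_i+N_i^j)+\sum_{l<j}d_i^l\|$. The orthogonality of $G_i$ and $N_i^j$, together with Cauchy–Schwarz for the last sum, yields

$$\mathbb E_k\|d_i^j\|^2\le\tfrac43a^2\left(j^2\|G_i\|^2+\mathbb E_k\|N_i^j\|^2\right)+4a^2j\tau\delta_i .$$

Insert (5) and average over $0\le j<\tau_i$. The means of $j$ and $j^2$ are at most $\tau/2$ and $\tau^2/2$, so

$$\begin{aligned}\delta_i&\le a^2\left(\tfrac23\tau^2+\tfrac{16}9\mu\tau\right)\|G_i\|^2+a^2\left(2\tau^2+\tfrac{16}3\mu\tau\right)\delta_i+\tfrac23a^2s\\&\le\tfrac49B\|G_i\|^2+\tfrac43B\delta_i+\tfrac23a^2s .\end{aligned}$$

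By (4), $1-\frac43B\ge\frac89(1-B)$, and (6) follows. ∎

## 3 PROOF OF THEOREMS

The constants of Zhang et al. are

$$\mathsf C=\frac{a^2\sigma^2}{S},\qquad \mathsf D=\frac{(1-2\beta^2y)\kappa^2}{2S(1+4\beta^2)},\qquad \mathsf E=\frac{y\kappa^2}{2S},\qquad \mathsf F=\frac{a\sigma^2}{2K}\sum_{k=1}^K\mathbb E(M^k)^2 .$$

Their mismatch term, as defined in their Lemma 3, is

$$\bar A=\frac1K\sum_{k=1}^K\mathbb EA^k,\qquad A^k=2\,\mathbb E_k\Big\|\sum_i\Big(w_i^k-\frac1{n\tau_i^k}\Big)Y_i^k\Big\|^2 .$$

Put $\Delta=F(\bar\theta^1)-\mathbb EF(\bar\theta^{K+1})$ and $\bar W=\frac1K\sum_{k=1}^K\mathbb E\sum_i(w_i^k)^2\tau_i^k$. With the round indices made consistent, the printed bound (Z24), (Z37) reads

$$\mathcal G_K\le\frac{4\Delta}{K\eta}+4\left(\bar A+\mathsf C+\mathsf D+\mathsf E+\mathsf F+\mu\eta\,\mathsf C\,\bar W\right). \tag{7}$$

We first prove the corrected bound and then show that the correction is necessary.

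**Theorem 1.** Under Assumptions 1, 3 and 4 and condition (3),

$$\mathcal G_K\le\frac{4\Delta}{K\eta}+4\left(\bar A+\tau\mathsf C+\mathsf D+\mathsf E+\tau\mathsf F\right). \tag{8}$$

In particular, (7) holds with $\tau\sigma^2$ in place of $\sigma^2$. It holds unchanged if $\tau=1$ or $\sigma=0$.

*Proof.* Let $G=\nabla F(\bar\theta^k)$ and $N=\sum_iw_iN_i^{\tau_i}$. The server direction is $\sum_iw_iX_i=G+e+N$, where

$$e=\sum_i\Big(w_i-\frac1{n\tau_i}\Big)Y_i+\frac1n\sum_i\frac1{\tau_i}\sum_{j<\tau_i}d_i^j .$$

Let $T=\big(\mathbb E_kF(\bar\theta^{k+1})-F(\bar\theta^k)\big)/\eta$. Smoothness and $\mathbb E_kN=0$ give

$$\begin{aligned}T&\le-\mathbb E_k\langle G,G+e+N\rangle+\tfrac a2\,\mathbb E_k\|G+e+N\|^2\\&=-\left(1-\tfrac a2\right)\|G\|^2+\tfrac a2\,\mathbb E_k\left(\|e\|^2+\|N\|^2\right)+\mathbb E_k\langle e,\;aN-(1-a)G\rangle .\end{aligned}$$

By Young's inequality and the orthogonality of $G$ and $N$, the last term is at most

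$$\tfrac23(1-a)\,\mathbb E_k\|e\|^2+\frac{3}{8(1-a)}\left(a^2\,\mathbb E_k\|N\|^2+(1-a)^2\|G\|^2\right).$$

Since $a\le\frac14$, we obtain

$$T\le-\tfrac7{12}\|G\|^2+\tfrac23\,\mathbb E_k\|e\|^2+\tfrac{a(1+a)}2\,\mathbb E_k\|N\|^2. \tag{9}$$

For $e$, use $\frac23\|u+v\|^2\le2\|u\|^2+\|v\|^2$ and Jensen's inequality. For $N$, use (5) and the fact that different agents' noises are uncorrelated. With $Q=\sum_iw_i^2$, this gives

$$\begin{aligned}\tfrac23\,\mathbb E_k\|e\|^2&\le A^k+\frac1n\sum_i\delta_i,\\ \tfrac{a(1+a)}2\,\mathbb E_k\|N\|^2&\le\sum_iw_i^2\left(\tfrac23y'\|G_i\|^2+2y'\delta_i\right)+\tfrac{a(1+a)}2sQ .\end{aligned} \tag{10}$$

Now apply $2y'\le1$, then (6), then Assumption 4:

$$T\le-\tfrac7{12}\|G\|^2+c\left(\beta^2\|G\|^2+\kappa^2\right)+A^k+R, \tag{11}$$

where

$$c=\tfrac23y'+\frac B{1-B},\qquad R=\frac{3a^2s}{4(1-B)}+\frac{as}2(1+\lambda)Q,\qquad \lambda=a+\frac{3a}{2(1-B)}\le1 .$$

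It remains to compare these quantities with the stated constants, using (3) and (4).

*Gradient term.* We have $c\le\frac23\cdot\frac{y+2B}{1-B}\le\frac1{3\beta^2}$. So the total coefficient of $\|G\|^2$ in (11) is at most $-\frac14$.

*Dissimilarity term.* Condition (3) is equivalent to $B\le\frac{1-2\beta^2y}{1+4\beta^2}$. Hence $c\kappa^2\le\frac{(y+B)\kappa^2}{2S}\le\mathsf E+\mathsf D$.

*Noise term.* Since $w_i\in[0,1]$, we have $Q\le M^2$ and $2Q\le2M\le M^2+1$. A convex combination gives $(1+\lambda)Q\le M^2+\lambda$. Hence

$$R\le\frac{2a^2s}{1-B}+\frac{as}2M^2\le\tau\mathsf C+\frac{a\tau\sigma^2}2M^2 .$$

Therefore

$$\tfrac14\|G\|^2\le-T+A^k+\tau\mathsf C+\mathsf D+\mathsf E+\tfrac12a\tau\sigma^2(M^k)^2 .$$

Take expectations and average over $k$. The terms $-T$ telescope to $\Delta/(K\eta)$, which proves (8). ∎

**Remark 1 (the other reading of $\bar A$).** Zhang et al. define $A$ with a factor 2, but (Z36) contains only $A^k/2$. Our argument also covers this smaller mismatch term:

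$$\mathcal G_K\le\frac{4\Delta}{K\eta}+4\left(\tfrac12\bar A+\tau\mathsf C+\mathsf D+\mathsf E+\tau\mathsf F+\mu L\eta\,\tau\mathsf C\,\bar W\right).$$

The last term is that of (7), with $\tau$ restored, together with a factor $L$ that is lost in (Z33).

To see this, use $\frac23\|u+v\|^2\le\|u\|^2+2\|v\|^2$ in (10), and keep $\tau_i$ from (5) in the terms containing $s$. Then (11) holds with $A^k/2$ in place of $A^k$ and with

$$c=\frac{\frac13(2+B)y'+B}{1-B},\qquad R=\frac{3a^2s}{2(1-B)}\Big(1+(1+a)\mu a\sum_iw_i^2\tau_i\Big)+\frac{as}2(1+a)Q .$$

By (4), the numerator of $c$ is at most $\frac23(y+2B)$ and also at most $y+B$. So the first two comparisons are unchanged. Finally, $(1+a)Q\le M^2+a$ gives $R\le\tau\mathsf C\,(1+\mu a\sum_iw_i^2\tau_i)+\frac{as}2M^2$.

**Remark 2 (special cases).** For identical objectives and $Q\le1$, one may take $\beta=1$ and $\kappa=0$, which removes $\mathsf D$ and $\mathsf E$. For $w_i^k=1/(n\tau_i^k)$, the term $\bar A$ vanishes. In that case (11) says more than (8), because $c$ and $R$ are $O(\eta)$ as $\eta\to0$. If $F$ is bounded below, taking $\eta\propto K^{-1/2}$ then gives $\mathcal G_K=O(K^{-1/2})$.

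**Theorem 2.** Let $n\ge1$, $\tau\ge2$ and $1\le\beta\le\tau$. There is an instance satisfying Assumptions 1, 3 and 4 and condition (3) in which the right side of (7) is at most $24\eta^2$ for every $K$, while

$$\limsup_{K\to\infty}\mathcal G_K\ge\frac{(\tau-1)\eta^2}{1600}.$$

Thus (7) fails for $\tau\ge40000$. Replacing $\sigma^2$ by $\rho(\tau)\sigma^2$ can repair it only if $\rho(\tau)\ge(\tau-1)/38400$.

*Proof.* We use the piecewise quadratic of Woodworth et al. (2020) and Glasgow et al. (2022). On $\mathbb R$, let every $F_i$ equal the function $F$ with $F(0)=0$ and $F'(x)=(3x+|x|)/4$. Let the noises be independent standard Gaussians. Then $L=\sigma=1$ and $\mu=\kappa=0$. Choose

$$\bar\theta^1=0,\qquad\tau_i^k=\tau,\qquad w_i^k=\frac1{n\tau},\qquad\eta=\frac1{4\beta\tau}.$$

Here $\beta^2B=\frac{\tau+1}{8\tau}\in[\frac18,\frac3{16}]$, so (3) holds. We have $\bar A=\mathsf D=\mathsf E=0$, and $\Delta\le0$ because $0$ minimizes $F$. Also $4\mathsf C\le16\eta^2$ and $4\mathsf F=2\eta/\tau^2\le8\eta^2$. The right side of (7) is therefore at most $24\eta^2$, or $24\rho\eta^2$ after the replacement.

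Let $x_0=x,x_1,\dots,x_\tau$ be a local trajectory, and put $\phi(x)=\frac1\tau\sum_{j<\tau}\mathbb EF'(x_j)$. Then

$$\mathbb E_k\bar\theta^{k+1}=\bar\theta^k-\eta\,\phi(\bar\theta^k). \tag{12}$$

Both $F'$ and $x\mapsto x-\eta F'(x)$ are 1-Lipschitz. Running two trajectories with the same noise shows that $\phi$ is 1-Lipschitz too.

Now start from $x_0=0$, and let $u=\frac1\tau\sum_{j<\tau}\mathbb E|x_j|$. From $\eta\sum_{l<j}\xi_l=-x_j-\eta\sum_{l<j}F'(x_l)$ and $\eta\tau\le\frac14$, we get

$$\eta\sqrt{2j/\pi}\le\mathbb E|x_j|+u/4\qquad(0\le j<\tau).$$

Average this using $\sqrt j\ge j/\sqrt{\tau-1}$ and $\sqrt{2/\pi}\ge\frac34$. The result is $u\ge\frac3{10}\eta\sqrt{\tau-1}$.

Next, $\mathbb Ex_{j+1}=(1-\frac34\eta)\mathbb Ex_j-\frac\eta4\mathbb E|x_j|$ and $(1-\frac34\eta)^\tau\ge\frac34$. Hence

$$\phi(0)=-\frac{\mathbb Ex_\tau}{\eta\tau}=\frac1{4\tau}\sum_{j<\tau}\left(1-\tfrac34\eta\right)^{\tau-1-j}\mathbb E|x_j|\ge\frac{3u}{16}\ge b:=\frac{\eta\sqrt{\tau-1}}{20}.$$

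So $\phi(x)\ge b-|x|$ for all $x$. Let $V_K=\frac1K\sum_{k=1}^K\mathbb E(\bar\theta^k)^2$. Summing (12) and applying Cauchy–Schwarz gives

$$\mathbb E\bar\theta^{K+1}\le-\eta K\left(b-\sqrt{V_K}\right).$$

If $\limsup V_K<b^2$, then $V_{K+1}\ge(\mathbb E\bar\theta^{K+1})^2/(K+1)\to\infty$, a contradiction. Thus $\limsup V_K\ge b^2$. Since $|F'(x)|\ge|x|/2$, we conclude that $\limsup\mathcal G_K\ge b^2/4$. ∎

## 4 EXTENDED RELATED WORK

**Non-convex local SGD.** The general plan of applying smoothness, bounding the drift and telescoping is standard (Karimireddy et al., 2020; Wang et al., 2020), and we claim no novelty for it. The closest predecessor is the FedNova analysis of Wang et al. (2020). It allows unequal numbers of local steps and solves a linear inequality for the averaged drift, as Lemma 1 does. Its main theorems assume $\mu=0$ and work through a surrogate objective with fixed weights.

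Expanding local gradients around their values at the start of the round also appears in Reddi et al. (2021), inside a step-by-step recursion. Morishita (2026, Lemma D.10) gives a short inductive drift bound for $\mu=0$. Our argument applies the expansion to whole partial sums, for both the agent and the server. This avoids any recursion over local steps and loses little enough to keep condition (3).

**General noise.** Huang et al. (2023) and Wang et al. (2026) analyze FedAvg under a more general variance condition and without a dissimilarity assumption. They use separate lemmas for descent, local objective gaps and drift, which are then combined in a recursion. Their results assume equal numbers of local steps and uniform averaging over the participating agents, so they do not give Theorem 1.

**Iterate bias.** Glasgow et al. (2022) showed that $\tau$ SGD steps started at a minimizer can move the mean by order $L\eta^2\sigma\tau^{3/2}$. They used the function of Woodworth et al. (2020) and derived lower bounds for FedAvg. The mechanism behind Theorem 2 is theirs. We have only rederived the estimate we need and applied it to (7).

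## 5 BASELINE PROOF

**FMRL-LA** (Zhang et al., 2024) contains the only earlier argument for this bound that we know of. It uses three lemmas and a proposition, followed by the substitutions (Z25)–(Z36). These move among three quantities for each agent: parameter drift, gradient drift, and the sum of squared local gradients. Our proof tracks the single number $\delta_i$ and solves one inequality for it.

Two steps of the original argument also need repair.

1. The proof of its Lemma 1, and the display before (Z25), sum $\sigma^2$ over the local steps but record the result as $\sigma^2$. By Theorem 2, this error affects the statement itself.
2. Its Lemma 2 relies on (Z17), which treats $Y_i^k$ as deterministic, although $Y_i^k$ depends on the noise of the current round. Inequality (9) needs only orthogonality to $G$, and it replaces both that lemma and their Proposition 1.

## REFERENCES

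M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022. arXiv:2111.03741.

K. Huang, X. Li and S. Pu. Distributed stochastic optimization under a general variance condition. arXiv:2301.12677, 2023.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

G. Morishita. Who trains matters: Federated learning under enrollment and participation selection biases. arXiv:2604.26604, 2026.

S. Reddi et al. Adaptive federated optimization. *ICLR*, 2021.

J. Wang, Q. Liu, H. Liang, G. Joshi and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020. arXiv:2007.07481.

Z. Wang, K. Huang, K. H. Johansson and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

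B. Woodworth et al. Is local SGD better than minibatch SGD? *ICML*, 2020.

X. Xu, R. Li, Z. Zhao and H. Zhang. The gradient convergence bound of federated multi-agent reinforcement learning with efficient communication. arXiv:2103.13026, 2021.

Y. Zhang, S. Wang, Z. Chen, X. Xu, S. Funiak and J. Liu. Towards cost-efficient federated multi-agent RL with learnable aggregation. *PAKDD*, pp. 171–183, 2024.
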